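# Exponentially Stable Fully Distributed Nash Equilibrium Seeking in Strongly Monotone Games: A Smoothness Obstruction and a Fixed-Gain Solution

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper asks whether one distributed strategy can make the Nash equilibrium globally exponentially stable in every game with a Lipschitz, strongly monotone pseudo-gradient, without knowing either constant. The strategies considered are finite-dimensional, time-invariant differential equations in which each player evaluates its own partial gradient at one point. In this class, a continuously differentiable solution exists if and only if the communication graph is complete. In contrast, a globally Lipschitz solution exists if and only if the graph is strongly connected. The Lipschitz strategy is explicit and has no adaptive gain. It uses only the players' labels and their number $N$, with $O(N^2)$ states per player, and its entire state is input-to-state stable. The stability estimate persists when players join or leave and the graph switches, provided that these events respect a game-dependent dwell time. An example shows that the standard node-based adaptive law, although convergent, can be unstable and can drift under arbitrarily small noise.

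## I. INTRODUCTION

In consensus-based Nash equilibrium seeking, each player estimates the action profile from its neighbors' messages and follows its own gradient at that estimate [1], [2]. For strongly monotone games, the equilibrium is exponentially stable once the consensus gain exceeds a threshold. This threshold depends on the game and the graph, as do the step-size bounds of discrete-time methods such as [3]. Ye and Hu [4] therefore sought *fully distributed* strategies, which need no such information and no retuning when players plug in or out. Their answer has two ingredients.

1. Each gain integrates a locally measured error, so it grows while the error persists.
2. A Lyapunov argument shows that the gains stay bounded and the actions converge.

Related adaptive designs appear in [5]–[7] for games, in [8] for uncertain linear systems, and in [9] for players with gradient feedback at the true action profile. Arrivals and departures in multi-coalition games are treated in [10] with fixed or diminishing step sizes.

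Adaptation secures convergence, but it can forfeit the stability of the tuned design. If the game changes while the network is at rest, a tiny error may grow to a fixed size before the gains react. Under persistent noise, the gains may grow forever. Bursting and drift of this kind are classical in adaptive control [11], [12]. Leakage limits drift but generally guarantees only approximate convergence, while signum-type estimators such as [13] have unbounded incremental gain. **The remaining question is whether a strategy with bounded gain can be exponentially stable for all these games at once.**

This paper settles the question for time-invariant strategies with one gradient evaluation point per player, a class that contains both adaptive laws of [4]. The contributions are the following.

1. On an incomplete graph, no continuously differentiable strategy in this class has the required stability, whatever its order or adaptation law. From each of its rest points, it fails to recover from small changes of some quadratic game.
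2. One explicit, globally Lipschitz strategy is globally exponentially stable for every Lipschitz, strongly monotone game on every fixed strongly connected digraph. Its consensus gain is one, and its other constants depend only on $N$. It also converges in Lipschitz monotone games that have an equilibrium.
3. In strongly monotone games, this strategy has finite gain from disturbances to its entire state. It also tolerates infinitely many arrivals, departures and graph changes, subject to a dwell time.

To our knowledge, the first two results have no counterpart in the literature. The closest negative results [14], [15] concern uncoupled learning of mixed equilibria in finite games. Here the games are strongly monotone, and the obstruction comes from communication. Our proof extends the trace argument of [14] to the second power sum of the poles. The construction borrows the look-ahead evaluation of Korpelevich and Popov [16], [17], the separating-hyperplane argument of Solodov and Svaiter [18], and flooding by max-consensus. The main task is to make these ideas work with lagged gradients, from arbitrary initial states, through a Lipschitz vector field.

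Section II formulates the problem, and Section III proves the obstruction and the construction. Section IV treats disturbances and changing networks. Section V gives an example, and Section VI concludes.

## II. MOTIVATION AND PROBLEM STATEMENT

There are $N\ge2$ players. Player $i$ chooses $x_i\in\mathbb R$ to minimize $f_i(\mathbf x)$, where $\mathbf x=[x_1,\dots,x_N]^T$. A Nash equilibrium is a profile at which no player can lower its cost unilaterally. The pseudo-gradient is $\mathcal P=[\nabla_1f_1,\dots,\nabla_Nf_N]^T$.

The players communicate over a digraph $\mathcal G$. We set $a_{ik}=1$ if $i$ receives from $k\neq i$, and $a_{ik}=0$ otherwise. Write $\mathcal N_i=\{i\}\cup\{k:a_{ik}=1\}$ and $[a]_+=\max\{a,0\}$. Norms are Euclidean unless marked otherwise.

The node-based law of [4] is

$$
\begin{aligned}
&\dot x_i=-\nabla_if_i(\mathbf y_i),\qquad \dot y_{ij}=-\theta_{ij}\xi_{ij},\qquad \dot\theta_{ij}=\gamma_{ij}\xi_{ij}^2,\\
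&\xi_{ij}=\sum_k a_{ik}(y_{ij}-y_{kj})+a_{ij}(y_{ij}-x_j),
\end{aligned}\tag{1}
$$

with $\gamma_{ij}>0$. It converges on connected undirected graphs under the following conditions.

**Assumption 1.** Each $f_i$ is of class $C^2$.

**Assumption 2.** For some $l\ge1$, $\|\mathcal P(\mathbf x)-\mathcal P(\mathbf x')\|\le l\|\mathbf x-\mathbf x'\|$ for all $\mathbf x,\mathbf x'$.

**Assumption 3.** For some $m>0$, $(\mathbf x-\mathbf x')^T(\mathcal P(\mathbf x)-\mathcal P(\mathbf x'))\ge m\|\mathbf x-\mathbf x'\|^2$ for all $\mathbf x,\mathbf x'$.

**Remark 1.** We call $\mathcal P$ *monotone* if the last inequality holds with $m=0$. Each $f_i$ is then convex in $x_i$, so the Nash equilibria are the zeros of $\mathcal P$. Under Assumption 3 there is exactly one. Every $C^2$ map $\mathcal P$ is a pseudo-gradient, as one sees by integrating its $i$th component in $x_i$.

We consider all dynamics with the same kind of access to the game as (1).

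**Definition 1.** A *strategy* on $\mathcal G$ is a system

$$
x_i=\chi_i(z_i),\qquad \mathbf y_i=q_i(z_{\mathcal N_i}),\qquad \dot z_i=\phi_i(z_{\mathcal N_i},g_i),\qquad g_i=\nabla_if_i(\mathbf y_i),\tag{2}
$$

where $z_i\in\mathbb R^{n_i}$, $\mathbf y_i\in\mathbb R^N$, and the maps $\chi_i,q_i,\phi_i$ do not depend on the game. It is *smooth* if these maps are $C^1$, and *Lipschitz* if they are globally Lipschitz.

**Definition 2.** A strategy is *universally stabilizing* if, for every game satisfying Assumptions 1–3, system (2) has a globally exponentially stable equilibrium whose action profile is the Nash equilibrium. The stability constants may depend on the game.

Adaptive laws have a continuum of equilibria, indexed by their gains. To assess them as well, we use a weaker requirement that involves only the actions.

**Definition 3.** A *rest point* at $\mathbf x^*$ is a state $z^*$ at which $\mathbf x=\mathbf x^*$, $\mathbf y_i=\mathbf x^*$ and $\phi_i(z^*_{\mathcal N_i},0)=0$ for all $i$. Let $\mathcal P$ satisfy Assumptions 2–3 with $\mathcal P(\mathbf x^*)=0$, and let $\mathbf x_{\mathbf c}^*$ be the zero of $\mathcal P+\mathbf c$. The strategy *recovers* from $z^*$ in this game if there is a function $\beta(t)\to0$ with the following property. For all sufficiently small $\mathbf c$, the solution from $z^*$ in the game $\mathcal P+\mathbf c$ satisfies

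$$
\|\mathbf x(t)-\mathbf x^*_{\mathbf c}\|\le\beta(t)\|\mathbf c\|,\qquad t\ge0 .
$$

Thus a small change of the costs must cause a proportionally small error that dies out.

## III. MAIN RESULTS

We first prove the obstruction, then give the Lipschitz strategy, and finally combine the two.

### A. An obstruction for smooth strategies

Let $\mathbf e_1,\mathbf e_2$ be the first two coordinate vectors. For $\lambda\in\mathbb R$, consider the quadratic game with

$$
\mathcal P_\lambda(\mathbf x)=A_\lambda(\mathbf x-\mathbf x^*),\qquad A_\lambda=I+\lambda(\mathbf e_1\mathbf e_2^T-\mathbf e_2\mathbf e_1^T).\tag{3}
$$

It satisfies Assumptions 1–3 with $m=1$.

**Theorem 1.** Consider a smooth strategy in which $q_1$ does not depend on $z_2$, and let $z^*$ be a rest point at $\mathbf x^*$. Then at least one of the following holds.

1. The strategy recovers from $z^*$ in only finitely many of the games (3).
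2. For some $\lambda$, the equilibrium $z^*$ is unstable in the game $\mathcal P_\lambda$. Moreover, the solutions from $z^*$ in the games $\mathcal P_\lambda+\mathbf c$ satisfy
$$\sup_t\|\mathbf x(t)-\mathbf x_{\mathbf c}^*\|/\|\mathbf c\|\to\infty\quad\text{as }\mathbf c\to0\text{ along }\mathbf e_1 .$$

In particular, recovery fails in one of these games.

*Proof:* Write $\phi$ and $\chi$ for the stacked maps, and evaluate all derivatives at the rest point. Set

$$
B=[B_1,\dots,B_N]=\partial\phi/\partial\mathbf g,\qquad L_1=\mathbf e_2^TDq_1,\qquad L_2=\mathbf e_1^TDq_2 .
$$

The closed-loop Jacobian in the game (3) is

$$
M_\lambda=M_0+\lambda E,\qquad E=B_1L_1-B_2L_2 .
$$

The vector $B_2$ is supported on the coordinates of $z_2$, so $L_1B_2=0$. The nonzero eigenvalues of $E$ are therefore eigenvalues of

$$
\begin{bmatrix}L_1B_1&0\\ L_2B_1&-L_2B_2\end{bmatrix}.
$$

Hence $E$ has real spectrum.

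By differentiable dependence on parameters, the derivative of $\mathbf x(t)-\mathbf x^*_{\mathbf c}$ at $\mathbf c=0$ is

$$
G_\lambda(t)=D\chi\int_0^te^{M_\lambda\tau}\,d\tau\,B+A_\lambda^{-1}.
$$

Its $(1,1)$ entry has Laplace transform

$$
\frac1s\Big(H(s,\lambda)+\frac1{1+\lambda^2}\Big),\qquad H(s,\lambda)=\mathbf e_1^TD\chi\,(sI-M_\lambda)^{-1}B_1 .
$$

If the strategy recovers, then $G_\lambda(t)\to0$. The transform then has no pole at zero, which gives

$$
H(0,\lambda)=-\frac1{1+\lambda^2}.\tag{4}
$$

Assume that the first alternative fails, so (4) holds for infinitely many $\lambda$. We claim that some $H(\cdot,\lambda)$ has a pole with positive real part. Suppose not.

Write $H=p_0/p$ with $p_0,p$ coprime in $\mathbb R[s,\lambda]$. Since $p$ divides $\det(sI-M_\lambda)$, we may take it monic in $s$. The resultant of $p_0$ and $p$ in $s$ is a nonzero polynomial, so they share a root for only finitely many $\lambda$. By continuity, the roots $s_j$ of $p(\cdot,\lambda)$ thus satisfy $\operatorname{Re}s_j\le0$ for every real $\lambda$.

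The power sums $S_1=\sum_js_j$ and $S_2=\sum_js_j^2$ are real polynomials in $\lambda$. Each $s_j/\lambda$ is an eigenvalue of $E+M_0/\lambda$. As $|\lambda|\to\infty$, these ratios stay bounded and their imaginary parts tend to zero. Hence $\deg S_1\le1$, $\deg S_2\le2$, and the coefficient of $\lambda^2$ in $S_2$ is nonnegative.

Since $S_1\le0$ on $\mathbb R$, it is constant. Since $S_2\le\sum_j(\operatorname{Re}s_j)^2\le S_1^2$, the polynomial $S_2$ is constant too. Consequently

$$
\sum_j|s_j|^2=2\sum_j(\operatorname{Re}s_j)^2-S_2\le2S_1^2-S_2
$$

is bounded in $\lambda$. The coefficients of $p$ are then bounded polynomials, so $p$ does not depend on $\lambda$.

Now (4) gives $p(0)\ne0$ and $(1+\lambda^2)p_0(0,\lambda)=-p(0)$ for infinitely many $\lambda$. No polynomial $p_0(0,\cdot)$ satisfies this, and the claim follows.

The unstable pole is an eigenvalue of $M_\lambda$, so $z^*$ is unstable. It also makes $G_\lambda(t)\mathbf e_1$ unbounded in $t$. For each fixed $t$, the lower limit of the ratio in the second alternative is at least $\|G_\lambda(t)\mathbf e_1\|$. The ratio therefore tends to infinity. $\square$

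**Remark 2.** After relabeling, the hypothesis on $q_1$ holds on every incomplete graph. It holds on all graphs when $\mathbf y_i$ is part of $z_i$, as in both laws of [4]. The theorem does not cover time-varying strategies, or strategies that use Hessians or several evaluation points per player.

### B. A fixed-gain Lipschitz strategy

**Assumption 4.** The digraph $\mathcal G$ is strongly connected.

The first component is a *relay*, which delivers a signal to all players with the same lag. A relay with decay rate $\alpha$ and scalar local inputs $u_i$ has, at player $i$, the states $\zeta_{ij}^n$ for $1\le j,n\le N$:

$$
\begin{aligned}
\dot\zeta^1_{ij}&=-\alpha\zeta^1_{ij}+1_{\{i=j\}}u_i,\\
\dot\zeta^n_{ij}&=-\alpha\zeta^n_{ij}+\max_{k\in\mathcal N_i}[\zeta^{n-1}_{kj}]_+-\max_{k\in\mathcal N_i}[-\zeta^{n-1}_{kj}]_+,\qquad n\ge2 .
\end{aligned}\tag{5}
$$

Its output at player $i$ is $[\zeta_{i1}^N,\dots,\zeta_{iN}^N]^T$. Set $\mu=1/(4N)$ and $\varepsilon=\mu/20$. The players run two relays.

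- The first has $\alpha=1$ and input $g_i=\nabla_if_i(\mathbf y_i)$. Its output is $\mathbf b_i$.
- The second has $\alpha=1-\mu$ and input $|g_i-b_{ii}|$. The sum of its output entries is $d_i$.

Let $\Pi_r$ be the projection onto the closed ball of radius $[r]_+$ about the origin. Player $i$ also keeps a vector $\mathbf v_i\in\mathbb R^N$ and scalars $\omega_i,r_i,\nu_i$. It plays $x_i=v_{ii}$ and uses

$$
\begin{aligned}
\mathbf y_i&=\mathbf v_i-\Pi_{r_i}(\mathbf b_i),\\
\dot{\mathbf v}_i&=-\varepsilon\,\Pi_{\rho_i}(\mathbf b_i)-\sum_ka_{ik}(\mathbf v_i-\mathbf v_k),
\end{aligned}\tag{6}
$$

where

$$
\begin{aligned}
&\sigma_i=\big[\|\mathbf b_i\|-r_i-8d_i-8\omega_i\big]_+,\qquad \rho_i=\min\{\sigma_i,[r_i-8\nu_i]_+\},\\
&\dot\omega_i=-\mu\omega_i+\|\dot{\mathbf b}_i\|,\qquad \dot r_i=\varepsilon(\sigma_i-r_i),\qquad \dot\nu_i=\varepsilon\sigma_i-\mu\nu_i .
\end{aligned}\tag{7}
$$

Here $\dot{\mathbf b}_i$ is read from the right-hand side of (5), so no signal is differentiated. Because

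$$\|\Pi_r(\mathbf b)-\Pi_{r'}(\mathbf b')\|\le\|\mathbf b-\mathbf b'\|+|r-r'|,$$

equations (5)–(7) define a Lipschitz strategy, with a Lipschitz constant that depends only on $N$. Let $z_{\mathbf x}$ be the state in which every $\mathbf v_i$ equals $\mathbf x$ and all other states vanish.

**Remark 3.** The radius $r_i$ is the distance by which the gradient is evaluated ahead of $\mathbf v_i$. It grows only when the recent gradients have been nearly constant, as measured by $d_i$ and $\omega_i$. A gradient step is taken only when the recent growth $\nu_i$ of the radius is also small. The ratio $r_i/\|\mathbf b_i\|$ acts as a step size. Both of its terms vanish at equilibrium, so nothing learned about one game is retained for the next. The strategy is not differentiable there, which is how it escapes Theorem 1.

**Theorem 2.** Suppose that Assumptions 1, 2 and 4 hold, and that $\mathcal P$ is monotone and has a zero. There is a constant $C$, depending only on $N$, such that every solution of (5)–(7) has the following properties.

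1. For each Nash equilibrium $\mathbf x^*$ and all $t\ge0$, $\|z(t)-z_{\mathbf x^*}\|\le Cl^4\|z(0)-z_{\mathbf x^*}\|$.
2. The state converges to $z_{\mathbf x^*}$ for some Nash equilibrium $\mathbf x^*$.
3. If Assumption 3 also holds, then, with $T=C(l^4+1/m)^{112}$,
$$\|z(t)-z_{\mathbf x^*}\|\le Cl^4\,2^{-t/T}\|z(0)-z_{\mathbf x^*}\| .$$

*Proof:* Below, $C$ denotes constants that depend only on $N$. The closed loop is globally Lipschitz, so solutions are unique and exist for all time.

The strategy is positively homogeneous and commutes with a common translation of the $\mathbf v_i$. Replacing $\mathcal P$ by $\mathcal P(\mathbf x^*+a\,\cdot)/a$, where $a>0$, preserves $l$ and $m$. We may therefore assume that $\mathbf x^*=0$ and $\|z(0)\|=1$.

*Step 1: The players agree up to a decaying error.* Define

$$
K(\tau)=\frac{\tau^{N-1}e^{-\tau}}{(N-1)!},\qquad\text{so that}\qquad\int_0^\infty K=1,\quad\int_0^\infty K(\tau)e^{2\mu\tau}d\tau=\Big(1-\frac1{2N}\Big)^{-N}\le2 .\tag{8}
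$$

Consider (5) with zero initial state. By induction on $n$, the state $\zeta^n_{ij}$ is the convolution of $u_j$ with $\tau^{n-1}e^{-\alpha\tau}/(n-1)!$ if the distance from $j$ to $i$ is less than $n$, and is zero otherwise. Indeed, if each value $\zeta^{n-1}_{kj}$, $k\in\mathcal N_i$, equals $0$ or $a$, and one equals $a$, then the difference of the two maxima is $a$. By Assumption 4, all players have the same output.

Each level of (5) is a stable filter driven by a Lipschitz function of the preceding level, and $\alpha\ge7/8$. For the same inputs, the actual initial state thus changes the relay states and their derivatives by at most $Ce^{-t/2}$.

Let $\mathbf g=[g_1,\dots,g_N]^T$ be the gradients actually evaluated, and define the common signals

$$
\mathbf b=K*\mathbf g,\qquad d=(Ke^{\mu\,\cdot})*\|\mathbf g-\mathbf b\|_1 .
$$

Define $\omega,r,\nu,\sigma,\rho$ by (7) without subscripts and with zero initial states. These five signals are nonnegative. Extend them, as well as $\mathbf g$ and $\mathbf b$, by zero to negative times. For $t\ge0$, put $\mathbf v=\mathbf v_1$ and $\mathbf y=\mathbf v-\Pi_r(\mathbf b)$.

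The differences $\mathbf b_i-\mathbf b$ and $\dot{\mathbf b}_i-\dot{\mathbf b}$ decay exponentially. So do $d_i-d$ and $\omega_i-\omega$. Since $\sigma_i$ is nonincreasing in $r_i$,

$$
D^+|r_i-r|\le-\varepsilon|r_i-r|+\varepsilon\big(\|\mathbf b_i-\mathbf b\|+8|d_i-d|+8|\omega_i-\omega|\big).
$$

Hence $r_i-r$, $\sigma_i-\sigma$, $\nu_i-\nu$ and $\rho_i-\rho$ decay exponentially as well.

The second equation of (6) is now a linear consensus system whose inputs agree up to an exponentially decaying error. Therefore $\mathbf v_i-\mathbf v$ and $\mathbf y_i-\mathbf y$ also decay exponentially. There are finitely many digraphs on $N$ vertices, so all these differences are at most $Ce^{-\gamma t}$, for some $\gamma\in(0,\varepsilon)$ depending only on $N$. For $t\ge0$ we obtain

$$
\begin{aligned}
\mathbf g&=\mathcal P(\mathbf y)+\boldsymbol\delta,&\|\boldsymbol\delta(t)\|&\le Cle^{-\gamma t},\\
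\dot{\mathbf v}&=-\varepsilon\Pi_\rho(\mathbf b)+\boldsymbol\delta',&\|\boldsymbol\delta'(t)\|&\le Ce^{-\gamma t}.
\end{aligned}\tag{9}
$$

The definitions of $\omega$ and $\nu$, together with $-\varepsilon r\le\dot r\le\varepsilon\sigma$, also give, for all $\tau\ge0$,

$$
\|\mathbf b(t)-\mathbf b(t-\tau)\|\le e^{\mu\tau}\omega(t),\qquad r(t)-e^{\mu\tau}\nu(t)\le r(t-\tau)\le e^{\mu\tau}r(t).\tag{10}
$$

*Step 2: The radius is controlled by $\mathbf v$.* Suppose that $\mathbf b\ne0$, and let $\mathbf n=\mathbf b/\|\mathbf b\|$. The vector $\mathbf v-\mathbf y$ is a nonnegative multiple of $\mathbf n$, so monotonicity gives $\mathbf n^T\mathcal P(\mathbf y)\le\mathbf n^T\mathcal P(\mathbf v)$. Hence

$$
\|\mathbf g-\mathbf b\|\ge\|\mathbf b\|-\|\mathcal P(\mathbf v)\|-\|\boldsymbol\delta\| .
$$

This also holds when $\mathbf b=0$. Convolve with $K$, and use $d\ge K*\|\mathbf g-\mathbf b\|$. By (8) and (10), $K*\|\mathbf b\|\ge\|\mathbf b\|-2\omega$. It follows that

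$$
\sigma\le[\|\mathbf b\|-d-2\omega]_+\le K*\big(\|\mathcal P(\mathbf v)\|+\|\boldsymbol\delta\|\big).\tag{11}
$$

Let $X(t)=1+\max_{[0,t]}\|\mathbf v\|$. On $[0,t]$, equations (7), (9) and (11) yield

$$
\sigma,\ r,\ \|\mathbf y\|\le ClX(t),\qquad\|\mathbf g\|\le Cl^2X(t).\tag{12}
$$

*Step 3: Gradient steps approach the equilibrium.* Fix $t$ with $\rho(t)>0$, and write $R=r(t)$ and $B=\|\mathbf b(t)\|$. At this time, (7) implies

$$
\rho\le R<B,\qquad d<B/8,\qquad\omega<B/8,\qquad\nu<R/8 .
$$

Since $\mathbf b=K*\mathbf g$, we have $\mathbf b(t)^T\mathbf v(t)=I_1+I_2+I_3$, where

$$
\begin{aligned}
I_1&=\int_0^tK(\tau)\,(\mathbf g^T\mathbf y)(t-\tau)\,d\tau,\\
I_2&=\int_0^\infty K(\tau)\,\big(\mathbf g^T\Pi_r(\mathbf b)\big)(t-\tau)\,d\tau,\\
I_3&=\int_0^tK(\tau)\,\mathbf g(t-\tau)^T\big(\mathbf v(t)-\mathbf v(t-\tau)\big)\,d\tau .
\end{aligned}
$$

Monotonicity gives $\mathcal P(\mathbf y)^T\mathbf y\ge0$. By (8), (9) and (12),

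$$
I_1\ge-Cl^2X(t)e^{-\gamma t}.
$$

For $I_2$, note that

$$
\mathbf g^T\Pi_r(\mathbf b)\ge\min\{r,\|\mathbf b\|\}\,\|\mathbf b\|-r\|\mathbf g-\mathbf b\| .
$$

At time $t-\tau$, inequality (10) bounds the first term below by

$$RB\,[1-e^{\mu\tau}/8]_+^2\ge RB\,(1-e^{\mu\tau}/4).$$

It also gives $r(t-\tau)\le Re^{\mu\tau}$. Therefore

$$
I_2\ge RB/2-R\,d(t)\ge3RB/8 .
$$

For $I_3$, use $\rho\le r$, (9) and (10) to get

$$
\|\mathbf v(t)-\mathbf v(t-\tau)\|\le Re^{\mu\tau}/20+Ce^{-\gamma(t-\tau)} .
$$

Moreover,

$$
\int_0^tK(\tau)e^{\mu\tau}\|\mathbf g(t-\tau)\|\,d\tau\le d(t)+2B+2\omega(t)\le5B/2 .
$$

Thus $I_3\ge-RB/8-Cl^2X(t)e^{-\gamma t}$. Adding the three bounds gives

$$
\mathbf b(t)^T\mathbf v(t)\ge RB/4-Cl^2X(t)e^{-\gamma t}.
$$

Now $\Pi_\rho(\mathbf b)=(\rho/B)\mathbf b$ and $\rho\le R<B$, so

$$
\frac{d}{dt}\frac{\|\mathbf v\|^2}2\le-\frac\varepsilon4\rho^2+Cl^2X(t)e^{-\gamma t}.\tag{13}
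$$

By (9), this inequality also holds when $\rho(t)=0$.

Integration gives $(X-1)^2\le1+Cl^2X$. Hence $X\le Cl^2$ and $\int_0^\infty\rho^2\le Cl^4$. By (12) and Step 1, the entire state is bounded by $Cl^4$. This proves the first statement. Denote its constant by $\Gamma=Cl^4$.

*Step 4: The strategy cannot stall.* Let $\Lambda\ge C_0l^4$, where $C_0$ is sufficiently large in terms of $N$. Then $\Lambda$ bounds $l$, all the common signals, $\|\mathcal P(\mathbf v)\|+\|\boldsymbol\delta\|$ and $\int_0^\infty\rho^2$. The choice of $C_0$ also lets us absorb constants and logarithms into powers of $\Lambda$. Put $\Delta=(7/\varepsilon)\ln\Lambda$, so that $e^{-\varepsilon\Delta}=\Lambda^{-7}$.

We need one estimate for the filters. Let $\mathbf p$ be a constant vector with $\|\mathbf p\|\le\Lambda$. If $\|\mathbf g-\mathbf p\|\le\eta$ on $[t-\Delta,t]$, then

$$
\|\mathbf b(t)-\mathbf p\|+d(t)+\omega(t)\le C(\eta+\Lambda^{-6}).\tag{14}
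$$

Indeed, $\mathbf b-\mathbf p$ and $\dot{\mathbf b}$ are the convolutions of $\mathbf g-\mathbf p$, over the whole past, with $K$ and $K'$. In turn, $d$ and $\omega$ filter $\|\mathbf g-\mathbf b\|_1$ and $\|\dot{\mathbf b}\|$. All the kernels decay at rates greater than $\varepsilon$, so times before $t-\Delta$ contribute at most $C\Lambda e^{-\varepsilon\Delta}$.

Consider $\lceil\Lambda^{102}\rceil$ consecutive intervals of length $\Lambda^9$, starting at time $\Lambda$. On one of them, $J\subset[\Lambda,\Lambda^{112}]$, we have $\int_J\rho^2\le\Lambda^{-101}$. The Cauchy–Schwarz inequality and (9) give

$$
\int_J\rho\le\Lambda^{-46},\qquad\int_J\|\boldsymbol\delta'\|\le\Lambda^{-46},\qquad\sup_J\|\boldsymbol\delta\|\le\Lambda^{-46}.\tag{15}
$$

Let $\mathbf p$ be the value of $\mathcal P(\mathbf v)$ at the right endpoint of $J$. Throughout $J$,

$$
\|\mathcal P(\mathbf v)-\mathbf p\|\le2\Lambda^{-45},\qquad\|\mathbf g-\mathbf p\|\le\Lambda r+3\Lambda^{-45}.\tag{16}
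$$

We claim that $\|\mathbf p\|\le\Lambda^{-3}$. Suppose otherwise. We reach a contradiction in three stages.

(a) *Every subinterval of $J$ of length $\Delta+1$ contains a time with $r>\Lambda^{-5}$.* If one did not, then (16) would give $\|\mathbf g-\mathbf p\|\le2\Lambda^{-4}$ on it. During its last unit of time, (14) would give

$$\sigma\ge\|\mathbf p\|-C\Lambda^{-4}\ge\Lambda^{-3}/2 .$$

At its endpoint we would then have $r\ge(1-e^{-\varepsilon})\Lambda^{-3}/2>\Lambda^{-5}$, a contradiction.

(b) *The signal $\psi=r-8\nu$ is at least $\Lambda^{-7}$ at some time $t_1$ in the first half of $J$.* By (a) and $\dot r\ge-\varepsilon r$, the integral of $r$ over each subinterval of length $\Delta+2$ is at least $\Lambda^{-5}/2$. The mean of $r$ over the first half of $J$ is therefore at least $\Lambda^{-6}$. From (7),

$$
\frac d{dt}(r-\nu)=\mu\nu-\varepsilon r=\frac32\varepsilon r-\frac52\varepsilon\psi .
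$$

The mean of the left-hand side is at most $4\Lambda^{-8}$. So the mean of $\psi$ is at least $\frac35\Lambda^{-6}-C\Lambda^{-8}\ge\Lambda^{-7}$.

(c) *After $t_1$, the radius becomes too small.* From (7), $\dot\psi\ge-\varepsilon\psi-\sigma$. Consider the interval $[t_1,t_1+2\Delta+1]\subset J$. As long as $\psi\ge\Lambda^{-22}$, we have $\rho=\min\{\sigma,\psi\}\ge\Lambda^{-23}\sigma$. By (15), it follows that $\int_{t_1}^t\sigma\le\Lambda^{-23}$, and hence

$$
\psi(t)\ge e^{-\varepsilon}\Lambda^{-21}-\Lambda^{-23}>\Lambda^{-22}.
$$

By continuity, these bounds hold on the whole interval. On $[t_1+\Delta,t_1+2\Delta+1]$ we then have $r\le\Lambda^{-6}+\Lambda^{-23}\le\Lambda^{-5}$. This contradicts (a) and proves the claim.

By the claim, (11), (15) and (16), we have $\sigma\le3\Lambda^{-3}$ on $J$ after its first $\Delta$ units of time. After $2\Delta$ units, $r\le4\Lambda^{-3}$ and $\|\mathbf g\|\le5\Lambda^{-2}$. At the right endpoint $t_\Lambda$ of $J$, all relay and filter states are therefore at most $C\Lambda^{-2}$. Together with Step 1, this gives

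$$
t_\Lambda\le\Lambda^{112},\qquad\|\mathcal P(\mathbf v(t_\Lambda))\|\le\Lambda^{-3},\qquad\|z(t_\Lambda)-z_{\mathbf v(t_\Lambda)}\|\le\Lambda^{-1}.\tag{17}
$$

*Step 5: Conclusion.* Let $\Lambda\to\infty$. Along a subsequence, the bounded vectors $\mathbf v(t_\Lambda)$ converge to a zero $\bar{\mathbf x}$ of $\mathcal P$, and $z(t_\Lambda)\to z_{\bar{\mathbf x}}$. The first statement, applied to $\bar{\mathbf x}$ from time $t_\Lambda$, now proves the second.

Under Assumption 3, $\|\mathbf v\|\le\|\mathcal P(\mathbf v)\|/m$. Take $\Lambda=\max\{C_0l^4,4\Gamma,1/m,\sqrt N\}$. Then (17) gives $\|z(t_\Lambda)\|\le2/\Lambda\le1/(2\Gamma)$. By the first statement, $\|z(t)\|\le1/2$ for all $t\ge\Lambda^{112}$.

Thus, from any initial state, the distance to $z_{\mathbf x^*}$ is at least halved in time $\Lambda^{112}$. Iterating, and using the first statement at intermediate times, proves the third. $\square$

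**Remark 4.** The overshoot bound does not depend on $m$. For fixed $N$, the halving time is polynomial in $l$ and $1/m$. The exponent is crude, and no claim about practical speed is made. The players need to know $N$, which in (1) is already the length of each estimate. They all use the same constants $\mu$ and $\varepsilon$, and each stores and sends $O(N^2)$ numbers, including filtered gradients.

### C. Characterization of the admissible graphs

**Theorem 3.** Let $\mathcal G$ be a digraph on $N\ge2$ vertices. Among strategies of the form (2):

1. A smooth universally stabilizing strategy exists if and only if $\mathcal G$ is complete.
2. A Lipschitz universally stabilizing strategy exists if and only if $\mathcal G$ is strongly connected.

*Proof:* On the complete graph, gradient play $\dot{\mathbf x}=-\mathcal P(\mathbf x)$ is smooth and universally stabilizing.

Conversely, take a smooth universally stabilizing strategy, and let $z^*$ be its equilibrium for $\mathcal P(\mathbf x)=\mathbf x$. Suppose that some evaluation point $\mathbf y_i$ is nonzero at $z^*$. Add to the $i$th component of $\mathcal P$ a small smooth bump that is nonzero at the origin and vanishes at $\mathbf y_i$. Assumptions 1–3 still hold and $z^*$ remains an equilibrium, but its action profile is no longer the Nash equilibrium. This contradiction shows that $z^*$ is a rest point at $0$.

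Consequently $z^*$ is the exponentially stable equilibrium in every game (3) with $\mathbf x^*=0$, and every $M_\lambda$ is Hurwitz. For small $\mathbf c$, the implicit function theorem gives an equilibrium $z_{\mathbf c}^*=z^*+O(\|\mathbf c\|)$ in the game $\mathcal P_\lambda+\mathbf c$. By Definition 2, its action profile is $\mathbf x^*_{\mathbf c}$.

A quadratic Lyapunov function for $M_\lambda$ shows that the solution from $z^*$ converges exponentially to $z^*_{\mathbf c}$, with constants that are uniform for small $\mathbf c$. The strategy thus recovers in every game (3). By Theorem 1 and Remark 2, $\mathcal G$ is complete.

In the second statement, sufficiency is Theorem 2. For necessity, suppose there is no path from $j$ to $i$. Then the trajectory of $x_i$ does not depend on $f_j$. But in the game with $\mathcal P_i=x_i+x_j$, $\mathcal P_j=x_j-x_i-c$ and $\mathcal P_k=x_k$ otherwise, the equilibrium action $x_i^*=-c/2$ does depend on $f_j$. $\square$

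## IV. EXTENSIONS TO DISTURBANCES AND PLUG-IN PLUG-OUT CONDITIONS

Let $0=t_0<t_1<\cdots$. At each $t_k$, players may join or leave, and the costs and the graph may change. As they would for (1), the players resize their arrays to the current list of labels. New entries are initialized arbitrarily.

Let $\mathbf E(t)=z(t)-z_{\mathbf x^*(t)}$, where $\mathbf x^*(t)$ is the current Nash equilibrium. Define the event sizes

$$
J_0=\|\mathbf E(0)\|,\qquad J_k=\big[\|\mathbf E(t_k)\|-\|\mathbf E(t_k^-)\|\big]_+ .
$$

For $k\ge1$, only the shift of the equilibrium and the errors of the new entries can make $J_k$ positive.

We also add a locally integrable disturbance $\mathbf w$ to the equation for $\dot z$. Since the closed loop is Lipschitz, errors in gradients and in received messages are disturbances of this kind, of proportional size.

**Theorem 4.** Suppose that the number of players stays between $2$ and $\bar N$, and that Assumptions 1–4 hold between events with common constants $l$ and $m$. There are $M,\kappa,T_d>0$, depending only on $\bar N$, $l$ and $m$, with the following property. If $t_{k+1}-t_k\ge T_d$ for all $k$, then

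$$
\|\mathbf E(t)\|\le M\sum_{t_k\le t}e^{-\kappa(t-t_k)}J_k+M\int_0^te^{-\kappa(t-\tau)}\|\mathbf w(\tau)\|\,d\tau .\tag{18}
$$

*Proof:* Fix the players, the game and the graph, and let $\Phi_t$ be the undisturbed flow. By Theorem 2,

$$\|\Phi_t(z)-z_{\mathbf x^*}\|\le M_1e^{-4\kappa t}\|z-z_{\mathbf x^*}\|,$$

with $M_1>1$ and $\kappa>0$ depending only on $\bar N$, $l$ and $m$. Following the usual converse Lyapunov approach [19], define

$$
V(z)=\sup_{t\ge0}e^{2\kappa t}\|\Phi_t(z)-z_{\mathbf x^*}\| .
$$

Then $\|\mathbf E\|\le V\le M_1\|\mathbf E\|$ and $V(\Phi_t(z))\le e^{-2\kappa t}V(z)$.

The supremum is attained for $t\le\ln M_1/(2\kappa)$. By Grönwall's inequality, $V$ is therefore globally Lipschitz, with a constant $M_2\ge1$ depending only on $\bar N$, $l$ and $m$. Along disturbed solutions, $\dot V\le-2\kappa V+M_2\|\mathbf w\|$ almost everywhere. For $t\in[t_k,t_{k+1})$, this gives

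$$
\|\mathbf E(t)\|\le M_1e^{-2\kappa(t-t_k)}\|\mathbf E(t_k)\|+M_2\int_{t_k}^te^{-\kappa(t-\tau)}\|\mathbf w(\tau)\|\,d\tau .\tag{19}
$$

Choose $T_d=\ln M_1/\kappa$. Then

$$
\|\mathbf E(t_{k+1})\|\le e^{-\kappa(t_{k+1}-t_k)}\|\mathbf E(t_k)\|+M_2\int_{t_k}^{t_{k+1}}e^{-\kappa(t_{k+1}-\tau)}\|\mathbf w(\tau)\|\,d\tau+J_{k+1}.
$$

Iterating this inequality and substituting into (19) proves (18) with $M=M_1M_2$. $\square$

**Remark 5.** Estimate (18) covers every internal variable, so nothing drifts under bounded noise and events of bounded size. Without events, it is an input-to-state stability estimate with linear gain. If only the graph changes and $\mathbf w=0$, then $J_k=0$ for $k\ge1$ and convergence is exponential. The dwell time is a restriction: the edge-based law of [4] converges among connected undirected graphs for any positive dwell time.

## V. AN EXAMPLE

Consider two players joined by an undirected edge, with

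$$
f_1=\tfrac12x_1^2+\lambda x_1x_2,\qquad f_2=\tfrac12x_2^2-\lambda x_1x_2 .
$$

The Nash equilibrium is the origin. We compare (1) with (5)–(7) analytically.

### A. Bursting of the adaptive law

Linearize (1) at $\mathbf x=\mathbf y_1=\mathbf y_2=0$, with all gains equal to $\theta>0$. The gain equations are quadratic and drop out. With $D(s)=s^2+3\theta s+\theta^2$, the transfer functions from $x_j$ to $y_{jj}$ and to $y_{ij}$, $i\ne j$, are $\theta^2/D$ and $\theta(s+\theta)/D$. The characteristic equation is

$$
\big(sD(s)+\theta^2\big)^2+\lambda^2\theta^2(s+\theta)^2=0 .
$$

Substitute $s=\sqrt{\lambda\theta}\,u$ and divide by $(\lambda\theta)^3$. As $\lambda\to\infty$, the equation tends to $u^6+u^2=0$, which has roots with positive real part. For every $\theta$, the rest point is therefore unstable when $\lambda$ is large.

The estimator alone is stable, so an unstable eigenvector has a nonzero action component. By the unstable manifold theorem, some solutions start arbitrarily near the rest point and have actions that reach a fixed distance from the origin. The convergence established in [4] is unaffected. Its "global asymptotic stability", however, must be read as global attractivity.

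### B. Drift of the adaptive law

Take $\lambda=0$ and add noise, so that $\dot x_1=-y_{11}+\eta\sin t$ with any $\eta\ne0$. Suppose that the gains stay bounded. Then every $\xi_{ij}$ lies in $L^2$, and so do $y_{11}-x_1$ and $\dot y_{11}$.

It follows that $y_{11}$ differs from $\frac\eta2(\sin t-\cos t)$ by an $L^2$ function. Hence $y_{11}(t+\pi)-y_{11}(t)$ is not in $L^2$. But this difference equals $\int_t^{t+\pi}\dot y_{11}$, which is in $L^2$. So some gain is unbounded, however small $\eta$ is.

### C. The Lipschitz strategy

For $N=2$, the constants are $\mu=1/8$ and $\varepsilon=1/160$, whatever $\lambda$ is. By Theorem 2, the excursion is at most a constant multiple of the initial error, and the error decays exponentially. By Theorem 4, gradient noise of amplitude $|\eta|$ leaves the entire state ultimately bounded by a constant multiple of $|\eta|$.

## VI. CONCLUSIONS

For time-invariant strategies with one gradient evaluation point per player, this paper has determined when a single design can exponentially stabilize the Nash equilibrium of every Lipschitz, strongly monotone game. Smooth strategies require a complete graph, whereas Lipschitz strategies require only strong connectivity. The Lipschitz construction needs neither a tuned singular perturbation parameter nor a growing gain. It is robust to disturbances and to sufficiently separated changes of the players and the graph. It remains open whether the same guarantees are possible with $O(N)$ states per player, or under arbitrarily fast switching.

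## REFERENCES

[1] M. Ye and G. Hu, "Distributed Nash equilibrium seeking by a consensus based approach," *IEEE Trans. Automatic Control*, vol. 62, 2017.

[2] D. Gadjov and L. Pavel, "A passivity-based approach to Nash equilibrium seeking over networks," *IEEE Trans. Automatic Control*, vol. 64, 2019.

[3] M. Bianchi and S. Grammatico, "Fully distributed Nash equilibrium seeking over time-varying communication networks with linear convergence rate," arXiv:2003.10871, 2020.

[4] M. Ye and G. Hu, "Adaptive approaches for fully distributed Nash equilibrium seeking in networked games," arXiv:1912.00415, 2019.

[5] C. De Persis and S. Grammatico, "Distributed averaging integral Nash equilibrium seeking on networks," *Automatica*, vol. 110, 2019.

[6] M. Bianchi and S. Grammatico, "Continuous-time fully distributed generalized Nash equilibrium seeking for multi-integrator agents," *Automatica*, vol. 129, 2021.

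[7] S. Qian, "Fully distributed adaptive Nash equilibrium seeking algorithm for constrained noncooperative games with prescribed performance," arXiv:2411.02719, 2024.

[8] Z. Sun, A. Rantzer, Z. Li and A. Robertsson, "Distributed adaptive stabilization," arXiv:2105.14004, 2021.

[9] Y.-G. Hsieh, K. Antonakopoulos and P. Mertikopoulos, "Adaptive learning in continuous games: Optimal regret bounds and convergence to Nash equilibrium," arXiv:2104.12761, 2021.

[10] D. Lei, J. Wang, J. Liu, F. Xiao and Y. Zheng, "Distributed Nash equilibrium seeking for open multi-coalition games: A mass-preserving gradient-tracking-based algorithm," arXiv:2610.08311, 2026.

[11] B. D. O. Anderson, "Adaptive systems, lack of persistency of excitation and bursting phenomena," *Automatica*, vol. 21, 1985.

[12] P. A. Ioannou and P. V. Kokotović, "Instability analysis and improvement of robustness of adaptive control," *Automatica*, vol. 20, 1984.

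[13] F. Chen, Y. Cao and W. Ren, "Distributed average tracking of multiple time-varying reference signals with bounded derivatives," *IEEE Trans. Automatic Control*, vol. 57, 2012.

[14] S. Hart and A. Mas-Colell, "Uncoupled dynamics do not lead to Nash equilibrium," *American Economic Review*, vol. 93, 2003.

[15] S. A. Toonsi and J. S. Shamma, "Higher-order uncoupled learning dynamics and Nash equilibrium," arXiv:2506.10874, 2025.

[16] G. M. Korpelevich, "The extragradient method for finding saddle points and other problems," *Ekonomika i Matematicheskie Metody*, vol. 12, 1976.

[17] L. D. Popov, "A modification of the Arrow–Hurwicz method for search of saddle points," *Mathematical Notes*, vol. 28, 1980.

[18] M. V. Solodov and B. F. Svaiter, "A new projection method for variational inequality problems," *SIAM J. Control and Optimization*, vol. 37, 1999.

[19] H. K. Khalil, *Nonlinear Systems*, 3rd ed., Prentice Hall, 2002.
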